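\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ah}{\hat{\mathcal A}}
\newcommand{\At}{\tilde{\mathcal A}}
\newcommand{\PS}{\mathcal P_{Schur}}
\newcommand{\PM}{\mathcal P_{MHSS}}

\title{A short proof of the spectral bounds for two block preconditioners for the mass-conserved Ohta--Kawasaki equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Li and Jiang on the spectrum of their Schur complement preconditioner for the discretized Ohta--Kawasaki equation. One inner product shows that every eigenvalue other than $1$ is a weighted mean of $1$ and an explicit real number. The proof forms no Schur complement and allows a singular stiffness matrix. It gives a sharp closed interval, which lies inside their open interval when the matrix of the linearized cubic term is positive definite, as their proof assumes. The same method yields their bounds for the modified Hermitian and skew-Hermitian splitting (MHSS) preconditioner when the leading block is positive definite. We also derive the local quadratic convergence of Newton's method from an energy identity: in $H^1$ in dimension at most three, and in $W^{1,p}$, $2\le p\le\infty$, up to a logarithmic factor, for quasi-uniform meshes on intervals and convex polygons.
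\end{abstract}

\section{Introduction}\label{sec:intro}

In a melt of diblock copolymers, two kinds of monomer chains repel each other but are chemically tied together, so they can separate only on a small scale. The resulting patterns are described by the free energy of Ohta and Kawasaki \cite{OK},
\[
E(u)=\int_\Omega\Big(\frac{\epsilon^2}{2}|\nabla u|^2+\frac14(1-u^2)^2
+\frac\sigma2\big|(-\Delta)^{-1/2}(u-m)\big|^2\Big)\,dx .
\]
Here $u$ is the local composition, $m$ is its mean, $\epsilon>0$ sets the width of the interfaces, and $\sigma\ge0$ is the strength of the long-range interaction. The mass-conserving gradient flow of $E$ is
\begin{equation}\label{eq:OK}
u_t-\Delta w+\sigma(u-m)=0,\qquad w=-\epsilon^2\Delta u+u^3-u,
\end{equation}
with homogeneous Neumann conditions for $u$ and $w$.

Zhang, Li and Jiang \cite{ZLJ} discretize \eqref{eq:OK} by convex splitting \cite{Eyre} and linear finite elements, and treat the cubic term by Newton's method. Each iteration requires a solve with a block matrix $\Ah$, for which they use a preconditioner $\PS$:
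\begin{equation}\label{eq:pair}
\Ah=\begin{pmatrix}M&\zeta S\\-\epsilon^2S-L&M\end{pmatrix},\qquad
\PS=\begin{pmatrix}M&\zeta S\\-\epsilon^2S&M+2\epsilon\sqrt\zeta\,S\end{pmatrix}.
\end{equation}
The matrices $M$ and $S$ are the mass and stiffness matrices, $L$ comes from the cubic term, and $\zeta>0$ is a scaled time step. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $M^{-1}L$. The principal spectral theorem of \cite[Section 4.1]{ZLJ} says that the eigenvalues $\lambda$ of $\PS^{-1}\Ah$ are real and satisfy
\begin{equation}\label{eq:ZLJ}
\frac12<\lambda<1+\frac{\sqrt\zeta}{4\epsilon}\lambda_+ .
\end{equation}
Its proof uses $\lambda_->0$. The same paper analyzes a second preconditioner, of MHSS type, and the convergence of the Newton iteration.

Preconditioners of the form $\PS$, with the interval $[1/2,1]$ for $L=0$, are known from work on the Cahn--Hilliard equation \cite{BDN,ABKNW}. The related matching strategy for Schur complements is due to Pearson and Wathen \cite{PW}. The construction in \cite{ZLJ} follows the one of Li et al.\ \cite{LLZLZ} for the backward Euler scheme. The closest earlier analysis known to us is that of Farrell and Pearson \cite[Lemmas 3.1 and 3.2]{FP}. They pass to the Schur complement, prove that the eigenvalues are real, and then obtain a wider interval after perturbing $S$ to make it invertible. The proof in \cite{ZLJ} allows singular $S$. It uses a block similarity transformation, symmetrizes the Schur complements by a further factor $SM^{-1}$, treats the null space of $S$ separately, and estimates several quotients with the help of matrix square roots.

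These reductions can be avoided. Since $\Ah$ and $\PS$ have the same first block row, an eigenvector with $\lambda\ne1$ is annihilated by that row. This observation is standard for constraint preconditioners \cite{KGW,DGSW}. We then keep both components of the eigenvector, multiply the second row by the first component, and complete a square. The results are as follows.

\begin{enumerate}
\item For $M$ positive definite, $S$ positive semidefinite and $L$ symmetric, we prove in a few lines that
\begin{equation}\label{eq:sharp}
\min\Big\{1,\ \frac12+\frac{\sqrt\zeta}{4\epsilon}\lambda_-\Big\}\le\lambda\le
\max\Big\{1,\ \frac12+\frac{\sqrt\zeta}{4\epsilon}\lambda_+\Big\}
\end{equation}
(Theorem \ref{thm:schur}, the main result). For $\lambda_->0$ this implies \eqref{eq:ZLJ}. Both ends of \eqref{eq:sharp} can be attained, and we determine exactly when \eqref{eq:ZLJ} holds for semidefinite $L$.
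\item The same method gives both MHSS estimates of \cite{ZLJ}, under their assumption that the leading block is positive definite (Theorem \ref{thm:mhss}).
\item Testing the Newton error equation in the same way gives local quadratic convergence in $H^1$ for $d\le3$, with a constant depending only on $\epsilon$ and $\Omega$. For quasi-uniform meshes on intervals and convex polygons, we deduce the $W^{1,p}$ estimate of \cite{ZLJ} without discrete Green's functions (Theorem \ref{thm:newton} and Remark \ref{rem:newton}).
\end{enumerate}

Section \ref{sec:disc} recalls the discretization, and Section \ref{sec:newton} states the result on Newton's method, which is proved in the appendix. Section \ref{sec:prec} contains the spectral theorems; it is independent of Section \ref{sec:newton}. Exact examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}.

We write $X\succ0$ ($X\succeq0$) when $X$ is real, symmetric and positive definite (semidefinite). A star denotes the conjugate transpose, and $x_1,x_2$ are the two blocks of a vector $x$. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The norm of $W^{j,p}(\Omega)$ is $\|\cdot\|_{j,p}$, with $\|v\|_{1,\infty}=\sum_{|\gamma|\le1}\|D^\gamma v\|_{0,\infty}$.

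\section{Numerical discretization}\label{sec:disc}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz polytope. Let $V_h$ be the space of continuous piecewise linear functions on a conforming simplicial mesh of size $h$, with nodal basis $\phi_1,\dots,\phi_\kappa$. Given $u_h^{n-1}\in V_h$ and $\Delta t>0$, the convex splitting scheme seeks $u_h^n,w_h^n\in V_h$ such that, for all $v\in V_h$,
\begin{subequations}\label{eq:scheme}
\begin{align}
(1+\sigma\Delta t)(u_h^n,v)+\Delta t(\nabla w_h^n,\nabla v)&=(u_h^{n-1}+\sigma\Delta t\,m,v),\label{eq:scheme1}\\
\epsilon^2(\nabla u_h^n,\nabla v)+\big((u_h^n)^3-u_h^{n-1},v\big)&=(w_h^n,v).\label{eq:scheme2}
\end{align}
\end{subequations}
Newton's method starts from $u_h^{n,0}=u_h^{n-1}$. With $a=u_h^{n,k-1}$, the pair $(u_h^{n,k},w_h^{n,k})$ solves \eqref{eq:scheme} with the cube replaced by $3a^2u_h^{n,k}-2a^3$. Set
\[
\zeta=\frac{\Delta t}{1+\sigma\Delta t},\qquad
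M_{ij}=(\phi_i,\phi_j),\qquad S_{ij}=(\nabla\phi_i,\nabla\phi_j),\qquad L_{ij}=3(a^2\phi_i,\phi_j).
\]
After \eqref{eq:scheme1} is divided by $1+\sigma\Delta t$, the matrix of this linear system is $\Ah$ in \eqref{eq:pair}. We have $M\succ0$, $S\succeq0$ and $L\succeq0$. Moreover, $L\succ0$ if there is no element on which $a$ vanishes identically. Picard's method gives the same matrix with $L/3$ in place of $L$.

\section{Convergence analysis}\label{sec:newton}

The size of the neighborhood in which we prove convergence of Newton's method does not depend on the mesh, the time step or the solution.

\begin{theorem}\label{thm:newton}
Let $(u_h^n,w_h^n)$ solve \eqref{eq:scheme}. The Newton iterates are well defined, and there is $K\ge1$, depending only on $\epsilon$ and $\Omega$, with the following property. If $\|u_h^{n,0}-u_h^n\|_{1,\infty}\le\eta$ and $K\eta\le1$, then
\begin{equation}\label{eq:H1}
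\|u_h^{n,k}-u_h^n\|_{1,2}\le(K\eta)^{2^k},\qquad k\ge0 .
\end{equation}
If in addition $\Omega$ is an interval or a convex polygon, the mesh is quasi-uniform and $h\le1/3$, then
\begin{equation}\label{eq:W1p}
\|u_h^{n,k}-u_h^n\|_{1,p}\le c\,|\log h|^{1/2}(K\eta)^{2^k},\qquad k\ge0,\quad 2\le p\le\infty,
\end{equation}
where $c$ depends only on $\epsilon$, $\Omega$, the quasi-uniformity constant and a bound for $\|u_h^n\|_{0,6}$.
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{remark}\label{rem:newton}
The estimate in \cite[Section 3]{ZLJ} is $\|u_h^{n,k}-u_h^n\|_{1,p}\le c\rho^{2^k}$, provided that
\[
\rho=\frac{c_3C\eta|\log h|}{1-c_3[(C+1)(c_2+\eta)+c_1]|\log h|}<1 .
\]
The positive constants there are unspecified and depend on a $W^{1,\infty}$ bound for the solution. The proof uses Green's function estimates for the planar case, and it requires the denominator to be positive. In the setting of \eqref{eq:W1p}, take any positive constants with $c_3C\ge K$ for which the denominator is positive. Then $K\eta\le K\eta|\log h|\le\rho<1$, and \eqref{eq:W1p} gives their estimate because $|\log h|^{1/2}\le|\log h|^{2^k}$. Unlike positivity of the denominator, the hypothesis $K\eta\le1$ can be kept as $h\to0$.
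\end{remark}

\section{Block preconditioners}\label{sec:prec}

In this section all blocks are $\kappa\times\kappa$ matrices, and only the stated symmetry and definiteness properties are used.

\subsection{Schur complement preconditioner}

\begin{theorem}\label{thm:schur}
Let $M\succ0$, $S\succeq0$ and $\epsilon,\zeta>0$, and let $L$ be real symmetric. Then $\PS$ is nonsingular, and the eigenvalues of $\PS^{-1}\Ah$ are real and satisfy \eqref{eq:sharp}. In particular, if $L\succ0$, they lie in
\[
\Big(\frac12,\ 1+\frac{\sqrt\zeta}{4\epsilon}\lambda_+\Big).
\]
\end{theorem}

\begin{proof}
Put $\beta=2\epsilon/\sqrt\zeta$. Suppose that $x=(u,w)\in\mathbb C^{2\kappa}$ is annihilated by the common first row, that is, $Mu=-\zeta Sw$. Then $-u^*Mw=\zeta w^*Sw$ and $-2\epsilon\sqrt\zeta\,u^*Sw=\beta u^*Mu$, so
\[
q:=(\epsilon u+\sqrt\zeta\,w)^*S(\epsilon u+\sqrt\zeta\,w)=\epsilon^2u^*Su-u^*Mw-\beta u^*Mu .
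\]
Here $q\ge0$, and multiplying the second rows by $-u^*$ gives
\begin{equation}\label{eq:test}
-u^*(\Ah x)_2=q+\beta u^*Mu+u^*Lu,\qquad -u^*(\PS x)_2=q+2\beta u^*Mu .
\end{equation}
In particular, $\PS x=0$ forces $u=0$, hence $Sw=0$ and $Mw=0$. So $\PS$ is nonsingular.

Now let $\Ah x=\lambda\PS x$ with $x\ne0$ and $\lambda\ne1$. The first row gives $Mu=-\zeta Sw$. Also $u\ne0$, since otherwise $Sw=0$ and the second row reads $Mw=\lambda Mw$. Normalize $u^*Mu=1$, so that $u^*Lu\in[\lambda_-,\lambda_+]$. By \eqref{eq:test},
\begin{equation}\label{eq:mean}
\lambda=\frac{q+\beta+u^*Lu}{q+2\beta}.
\end{equation}
This is the mean of $1$ and $\frac12+\frac{\sqrt\zeta}{4\epsilon}u^*Lu$ with weights $q\ge0$ and $2\beta>0$, which proves \eqref{eq:sharp}. If $L\succ0$, then $\lambda_\pm>0$, and the last assertion follows.
\end{proof}

\begin{remark}
Eliminating one of $u,w$ from \eqref{eq:mean} recovers the Rayleigh quotients of \cite{ZLJ} and, for invertible $S$, of \cite{FP}. The inequality $q\ge0$ plays the role of the inequality $2\operatorname{Re}y^*z\le y^*y+z^*z$ used there and in \cite{PW}. Keeping both variables is what removes the inverses and square roots. Reading the quotient as a mean, instead of bounding its parts separately, is what improves the interval.
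\end{remark}

\subsection{MHSS preconditioner}

With $A=\epsilon^2S+L$ and $B=\zeta S$, the reordered system matrix and the MHSS preconditioner of \cite{ZLJ} are
\[
\At=\begin{pmatrix}A&-M\\M&B\end{pmatrix},\qquad
\PM=\begin{pmatrix}A&-\frac1\alpha AM\\M&B\end{pmatrix},\qquad\alpha>0 .
\]
In the setting of Section \ref{sec:disc}, $A\succ0$ unless $a\equiv0$. The common row is now the second one.

\begin{theorem}\label{thm:mhss}
Let $A\succ0$, $M\succ0$, $B\succeq0$ and $\alpha>0$. Denote the extreme eigenvalues of $A$ by $\theta_-\le\theta_+$, those of $M$ by $\mu_-\le\mu_+$, and the largest eigenvalue of $B$ by $b_+$. Then $\PM$ is nonsingular, and the spectrum of $\PM^{-1}\At$ consists of $\kappa$ copies of $1$ and $\kappa$ further real eigenvalues $\lambda$, which satisfy both
\begin{gather}
\min\{1,\alpha/\theta_+\}\le\lambda\le\max\{1,\alpha/\theta_-\},\label{eq:mhss1}\\
\frac{\alpha\mu_-^2}{\theta_+(\mu_+^2+\alpha b_+)}\le\lambda\le\frac{\alpha(b_+\theta_-+\mu_+^2)}{\theta_-\mu_-^2}.\label{eq:mhss2}
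\end{gather}
In particular, the spectral radius of $I-\PM^{-1}\At$ is at most $\max_\pm|1-\alpha/\theta_\pm|$, and all eigenvalues equal $1$ if $A=\alpha I$.
\end{theorem}

\begin{proof}
The space $\mathcal V=\{(u,w)\in\mathbb C^{2\kappa}:Mu+Bw=0\}$ has dimension $\kappa$. For $0\ne x=(u,w)\in\mathcal V$ we have $y:=Mw\ne0$ and $-y^*u=w^*Bw$, so
\[
-y^*A^{-1}(\At x)_1=w^*Bw+y^*A^{-1}y,\qquad
-y^*A^{-1}(\PM x)_1=w^*Bw+\frac{y^*y}{\alpha}>0 .
\]
The kernel of $\PM$ lies in $\mathcal V$ and is therefore trivial. Since the second rows agree, $\PM^{-1}\At-I$ maps $\mathbb C^{2\kappa}$ into $\mathcal V$. Thus $\PM^{-1}\At$ preserves $\mathcal V$ and induces the identity on $\mathbb C^{2\kappa}/\mathcal V$. This accounts for $\kappa$ eigenvalues $1$. The others have eigenvectors in $\mathcal V$, and so
\[
\lambda=\frac{w^*Bw+y^*A^{-1}y}{w^*Bw+y^*y/\alpha}.
\]
This is a weighted mean of $1$ and $\alpha\,y^*A^{-1}y/y^*y\in[\alpha/\theta_+,\alpha/\theta_-]$, which gives \eqref{eq:mhss1} and the last two assertions. For $w^*w=1$, the numerator lies in $[\mu_-^2/\theta_+,\,b_++\mu_+^2/\theta_-]$ and the denominator in $[\mu_-^2/\alpha,\,b_++\mu_+^2/\alpha]$. This gives \eqref{eq:mhss2}.
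\end{proof}

In \cite[Section 4.2]{ZLJ}, the same quotient is reached by factoring and inverting $\PM$, and the spectral radius is bounded by a separate argument.

\section{Examples}\label{sec:ex}

Two exact examples show that Theorem \ref{thm:schur} cannot be improved in general. Both use a vector $v\ne0$ with
\begin{equation}\label{eq:res}
Mv=\epsilon\sqrt\zeta\,Sv .
\end{equation}
On any given mesh, such a vector exists for suitable $\epsilon$. For $x=(v,-\epsilon v/\sqrt\zeta)$ and $\beta=2\epsilon/\sqrt\zeta$, direct multiplication gives
\begin{equation}\label{eq:resx}
\Ah x=(0,\,-\beta Mv-Lv),\qquad \PS x=(0,\,-2\beta Mv).
\end{equation}
Note also that $1$ is always an eigenvalue of $\PS^{-1}\Ah$, because $\Ah-\PS$ is singular.

\begin{example}[Sharpness]
If the iterate $a$ is constant, then $L=3a^2M$ and $\lambda_\pm=3a^2$. When \eqref{eq:res} has a nonzero solution, \eqref{eq:resx} gives the eigenvalue $\frac12+\frac{\sqrt\zeta}{4\epsilon}\,3a^2$. Hence both ends of \eqref{eq:sharp} are attained.
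\end{example}

\begin{example}[Semidefinite $L$]
Let $L\succeq0$. By \eqref{eq:sharp}, the inequalities \eqref{eq:ZLJ} hold in their non-strict form. The upper one is strict if $L\ne0$, and is an equality for $\lambda=1$ if $L=0$. By \eqref{eq:mean}, $\lambda=1/2$ requires $q=u^*Lu=0$. This means $Lu=0$ and $\epsilon Su=-\sqrt\zeta\,Sw=Mu/\sqrt\zeta$, so $u$ solves \eqref{eq:res}. Conversely, a nonzero solution of \eqref{eq:res} with $Lv=0$ gives the eigenvalue $1/2$ by \eqref{eq:resx}. Therefore the open interval \eqref{eq:ZLJ} contains the spectrum if and only if $L\ne0$ and the kernel of $L$ contains no nonzero solution of \eqref{eq:res}.
\end{example}

\section{Conclusion}\label{sec:concl}

Each of the two preconditioners shares the discrete mass balance with the system matrix. On the vectors that satisfy this balance, one inner product expresses an eigenvalue as a weighted mean, and the spectral theorems of \cite{ZLJ} follow. For the Schur complement preconditioner the resulting interval is sharp. The corresponding test of the Newton error equation gives local quadratic convergence in $H^1$. We have proved the $W^{1,p}$ version only for quasi-uniform meshes on intervals and convex polygons.

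\appendix
\section{Proof of Theorem \ref{thm:newton}}\label{app}

Define $\Delta_h:V_h\to V_h$ by $(-\Delta_hv,\chi)=(\nabla v,\nabla\chi)$ for all $\chi\in V_h$. Testing with the unknown and with its discrete Laplacian is the usual way to obtain stability of mixed convex splitting schemes; see, for example, \cite{DFW}. We apply it to the Newton error.

The bound \eqref{eq:W1p} uses three classical facts, valid for quasi-uniform meshes with $h\le1/3$ on an interval or a convex polygon.
\begin{enumerate}
\item[(a)] If $g\in L^2(\Omega)$ has mean zero, the mean-zero weak solution of $-\Delta z=g$, $\partial_nz=0$, satisfies $\|z\|_{2,2}\le C\|g\|$ \cite[Section 3.2]{Grisvard}.
\item[(b)] There is a linear map $\Pi_h:H^1(\Omega)\to V_h$ with $\|\varphi-\Pi_h\varphi\|+h\|\Pi_h\varphi\|_{1,2}\le Ch\|\varphi\|_{1,2}$, and with $\|\nabla(\varphi-\Pi_h\varphi)\|\le Ch\|\varphi\|_{2,2}$ for $\varphi\in H^2(\Omega)$ \cite{SZ}.
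\item[(c)] Every piecewise linear $\chi$, continuous or not, satisfies $\|\chi\|_{0,\infty}\le Ch^{-d/2}\|\chi\|$. Every $\chi\in V_h$ satisfies $\|\chi\|_{0,\infty}\le C|\log h|^{1/2}\|\chi\|_{1,2}$ \cite[Sections 4.5 and 4.9]{BS}.
\end{enumerate}

\begin{lemma}\label{lem}
In this setting, $\|v\|_{1,\infty}\le C|\log h|^{1/2}\|\Delta_hv\|$ for every $v\in V_h$ of mean zero.
\end{lemma}

\begin{proof}
The function $g=-\Delta_hv$ has mean zero; take $z$ from (a). Then $\nabla(z-v)$ is orthogonal to $\nabla V_h$, so $\|\nabla(z-v)\|\le\|\nabla(z-\Pi_hz)\|\le Ch\|g\|$. Let $G=\Pi_h\nabla z$, componentwise. By (b), $\|\nabla v-G\|\le Ch\|g\|$ and $\|G\|_{1,2}\le C\|g\|$. By (c) and $d\le2$,
\[
\|\nabla v\|_{0,\infty}\le Ch^{-d/2}\|\nabla v-G\|+C|\log h|^{1/2}\|G\|_{1,2}\le C|\log h|^{1/2}\|g\| .
\]
Finally, $v$ vanishes at some point of the convex set $\Omega$, so $\|v\|_{0,\infty}\le C\|\nabla v\|_{0,\infty}$.
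\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
The iterates are well defined because $L\succeq0$, so that $\Ah$ is nonsingular by Theorem \ref{thm:schur}. For $k\ge1$ put
\[
a=u_h^{n,k-1},\qquad \delta=a-u_h^n,\qquad e=u_h^{n,k}-u_h^n,\qquad f=w_h^{n,k}-w_h^n .
\]
Subtracting \eqref{eq:scheme} from the Newton equations gives, for all $v\in V_h$,
\begin{equation}\label{eq:err}
(e,v)=-\zeta(\nabla f,\nabla v),\qquad (f,v)=\epsilon^2(\nabla e,\nabla v)+(N,v),
\end{equation}
where $N=3a^2(a-\delta+e)-2a^3-(a-\delta)^3=3a^2e-3a\delta^2+\delta^3$.

\emph{Proof of \eqref{eq:H1}.} The choice $v=1$ in the first equation shows that $e$ has mean zero. Take $v=f$ in the first equation and $v=e$ in the second. Then
\[
\epsilon^2\|\nabla e\|^2+\zeta\|\nabla f\|^2=-3\|ae\|^2+3(\delta^2,ae)-(\delta^3,e)
\le\tfrac34\|\delta\|_{0,4}^4+\|\delta\|_{0,4}^3\|e\|_{0,4}.
\]
The function $a$ no longer appears on the right. Suppose that $s:=\|\delta\|_{1,2}\le1$. The Poincar\'e inequality and the embedding $H^1\subset L^4$ give $\|e\|_{1,2}^2\le C(s^4+s^2\|e\|_{1,2})$. Hence $\|e\|_{1,2}\le K_0s^2$, where $K_0\ge1$ depends only on $\epsilon$ and $\Omega$. Set $K=K_0\max\{1,|\Omega|^{1/2}\}$. Then $K_0\|u_h^{n,0}-u_h^n\|_{1,2}\le K\eta\le1$, and induction gives
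\[
K_0\|u_h^{n,k}-u_h^n\|_{1,2}\le(K\eta)^{2^k}\le1 .
\]

\emph{Proof of \eqref{eq:W1p}.} Let $k\ge1$ and take $v=-\Delta_he$ in the second equation of \eqref{eq:err}. By the first equation, $(f,-\Delta_he)=(\nabla f,\nabla e)=-\|e\|^2/\zeta\le0$. Therefore
\[
\epsilon^2\|\Delta_he\|\le\|N\|\le3\|a\|_{0,6}^2\|e\|_{0,6}+3\|a\|_{0,6}\|\delta\|_{0,6}^2+\|\delta\|_{0,6}^3\le c\,(K\eta)^{2^k}.
\]
The last step uses \eqref{eq:H1} for $k$ and $k-1$, the embedding $H^1\subset L^6$, and $\|a\|_{0,6}\le\|u_h^n\|_{0,6}+C$. Lemma \ref{lem} now gives \eqref{eq:W1p} for $p=\infty$ and $k\ge1$. The case $k=0$ follows from the hypothesis, and the other values of $p$ follow from $\|v\|_{1,p}\le|\Omega|^{1/p}\|v\|_{1,\infty}$.
\end{proof}

\end{document}
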